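\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\setN}{{\mathcal N}}
\newcommand{\setT}{{\mathcal T}}
\newcommand{\setU}{{\mathcal U}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\OPTs}{\mathrm{OPT}_s}
\newcommand{\OPTp}{\mathrm{OPT}_p}

\title{Single-Bid Strategies for Ad Campaigns with Overlapping Targeting Criteria: The Approximation Threshold is $2\ln N_c$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to buy impressions at minimum cost for $N_c$ ad campaigns whose targeting criteria overlap. Tillberg, Marbach and Mazumdar gave an algorithm that uses one bid value per targeting group and is optimal for continuous supply curves. When the curves have jumps, it can be worse than the best such strategy by an arbitrary factor. We determine the best factor that can be achieved in this case. We give a randomized polynomial-time algorithm that fulfills every contract and is within a factor $2\ln N_c+O(\ln\ln N_c)$ of the best strategy with one bid value per group. The factor does not depend on the number of groups, the prices or the volumes, and it holds even if campaigns count the same impression with different weights. We also show that the constant $2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for algorithms that may output any pure strategy. The threshold is therefore twice that of set cover.
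\end{abstract}

\section{Introduction}\label{sec:intro}

A demand side platform (DSP) signs contracts with advertisers. Each contract, or campaign, asks for a number of impressions from a specified audience, and the DSP buys these impressions in second price auctions. Since audiences overlap, the campaigns compete for the same supply, and their bids have to be chosen jointly.

Tillberg, Marbach and Mazumdar~\cite{tmm} model this problem by dividing the bid requests into targeting groups, each with its own supply curve. Their algorithm returns a strategy that uses one bid value in each group. We call such a strategy a \emph{single-bid strategy}. Their main result is that this strategy is optimal if the supply curves are continuous. They also observe that measured curves have jumps. For such curves they give a lower bound on the cost, and approach it by mixing several bid values. For the strategy computed by their algorithm they state an additive estimate in terms of the jumps.

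This leaves open how well a DSP can do on discontinuous curves without mixing. The algorithm of~\cite{tmm} has no multiplicative guarantee in this case, and the lower bound of~\cite{tmm} cannot certify one for any algorithm (Section~\ref{sec:single}). We settle the question for single-bid strategies, including the leading constant. Our contributions are as follows, where $N_c$ is the number of campaigns.
\begin{enumerate}
\item[a)] For supply curves with arbitrary steps, we compute in expected polynomial time a feasible single-bid strategy whose cost is at most $2\ln N_c+O(\ln\ln N_c)$ times that of the best single-bid strategy. The result allows each campaign to weight the groups differently, as in contracts for clicks or conversions.
\item[b)] We show that no polynomial-time algorithm achieves the factor $(2-\varepsilon)\ln N_c$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds in the unweighted model of~\cite{tmm}, with at most one jump per curve. It also applies to the optimization problem of~\cite{tmm} over all pure strategies.
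\item[c)] For a fixed number of campaigns, we show that the problem over all pure strategies has a polynomial-time approximation scheme.
\end{enumerate}
Results a) and b) are the main ones. The constant $2$ has the same origin in both. Shared supply can create a separate constraint for every \emph{pair} of campaigns, and we prove that pairs are the worst that can happen.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the problem. Section~\ref{sec:single} uses small examples to explain the difficulties. Section~\ref{sec:structure} gives the structural properties on which the algorithm of Section~\ref{sec:algorithm} is based. We state the main results in Section~\ref{sec:results} and comment on their scope in Section~\ref{sec:practical}. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

{\it Bidding for Overlapping Campaigns:} The model is from~\cite{tmm}. Kinnear, Mazumdar and Marbach~\cite{kmm} recast it as a convex program and add deadlines and time-varying supply. They remove jumps by adding noise to the bids. Their later work~\cite{kmm2} treats further auction formats and campaign-specific values of impressions. These results rest on convexity, which is lost when the curves have jumps and the bids are not randomized.

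{\it Covering with Hard Capacities:} Choosing a single-bid strategy is a covering problem with hard capacities and splittable demands. The closest published result is the greedy algorithm of Wolsey~\cite{wolsey}; see also~\cite{cn}. Its factor is logarithmic in the total demand after the data have been scaled to integers. This is $O(\log N_c)$ for unit demands and integer capacities, but in general it grows with the number of digits of the data. Factors that do not depend on the numbers are known when capacity can be bought repeatedly~\cite{kc}, and for covering integer programs and some of their generalizations~\cite{ky,cqz}. The latter factors are logarithmic in the number of constraints, whereas our problem has a constraint for every subset of campaigns. The weighted case is related to machine activation~\cite{kls,fleischer}, where logarithmic factors were obtained by allowing capacities to be exceeded. We do not relax any constraint.

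{\it Hardness of Covering:} The threshold for set cover with $n$ elements is $\ln n$~\cite{ly,feige,moshkovitz,ds}. Our reduction uses the partition systems and the decoding argument from this line of work. The new step is a construction that doubles the gap.

{\it Techniques:} The covering inequalities that we use are those of~\cite{wolsey}. The scheme of either rounding a fractional point or finding a violated inequality appears in~\cite{cflp,ass}. Viewing a covering problem as a deletion problem for a supermodular function is discussed in~\cite{cck}. Lemma~\ref{lem:basic}(c) is a form of the convexity of the Lov\'asz extension~\cite{lovasz}, and result c) uses the enumeration method of Frieze and Clarke~\cite{fc}. The new ingredients of the upper bound are Propositions~\ref{prop:pairs} and~\ref{prop:key}.

\section{Problem Definition}\label{sec:model}

\subsection{Campaigns and Targeting Groups}
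Let $\setN=\{1,\dots,N_c\}$ be the campaigns and $\setT=\{1,\dots,N_r\}$ the targeting groups. Campaign $i$ has a requirement $I_i>0$, and an impression from group $j$ counts $v_{i,j}\in[0,1]$ towards it. The model of~\cite{tmm} is the \emph{unweighted} case, where $v_{i,j}=1$ if group $j$ matches the criteria of campaign $i$, and $v_{i,j}=0$ otherwise.

\subsection{Supply Curves}
Bidding $b\ge0$ on all requests of group $j$ wins $D_j(b)$ impressions. In a second price auction these cost
$$C_j(b)=bD_j(b)-\int_0^b D_j(z)\,dz .$$
To speak of running times we need a finite description of the curves.

\begin{assumption}\label{ass:steps}
Each $D_j$ is a non-negative, non-decreasing, right-continuous step function, given by a finite list of steps. All data are rational.
\end{assumption}
Curves that are estimated from a log of auctions have this form. Only the bid $0$ and the locations of the jumps need to be considered as bid values.

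\subsection{Optimization Problem}
A \emph{pure strategy} gives a fraction $\gamma_{i,j}\ge0$ of the requests of group $j$ to campaign $i$, which bids $b_{i,j}\ge0$ on them. The problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
&\text{minimize} && \sum_{i\in\setN}\sum_{j\in\setT}\gamma_{i,j}C_j(b_{i,j})\\
&\text{subject to} && \sum_{j\in\setT} v_{i,j}\gamma_{i,j}D_j(b_{i,j})\ge I_i,\quad i\in\setN,\\
& && \sum_{i\in\setN}\gamma_{i,j}\le 1,\quad j\in\setT .
\end{aligned}
\end{equation}
We assume that it is feasible, and write $\OPTp$ for its value. A pure strategy is a \emph{single-bid strategy} if $b_{i,j}=b_j$ does not depend on $i$. The DSP then bids $b_j$ on some fraction of the requests of group $j$, and divides the impressions that it wins among the campaigns. We write $\OPTs$ for the least cost of a feasible single-bid strategy.

Clearly $\OPTp\le\OPTs$. For continuous curves in the unweighted case the two values agree~\cite{tmm}. With jumps they can differ, because campaigns that share a group can imitate a mixed strategy by using different bids.

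\section{Single Campaign with Two Targeting Groups}\label{sec:single}

Let $m\ge2$, and consider one unweighted campaign with $I_1=m^2+1$. Group 1 supplies $m^2$ impressions at bids below $1$, and $2m^2$ impressions at all other bids. Group 2 supplies nothing at bids below $m$, and one impression at all other bids.

The algorithm of~\cite{tmm} uses the least bid at which the total supply meets the requirement, which is $1$. It pays $(m^2+1)/2$. Bidding $0$ in group 1 and $m$ in group 2 costs only $m$. This is optimal: a pure strategy that bids less than $1$ in group 1 needs all of group 2, and any other feasible pure strategy pays at least $m^2/2$. The lower bound of~\cite{tmm} is $I_1-\int_0^1(D_1+D_2)=1$. Hence both the algorithm and the lower bound can miss the optimum by an arbitrary factor.

\subsection{Discussion}
The example shows that a jump acts like a fixed charge for a limited amount of extra supply. This suggests a comparison with set cover, where campaigns are elements and groups are sets.

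The comparison misses the effect of shared supply. Take two blocks of $m$ campaigns, each campaign with requirement $m$. For every pair of campaigns from opposite blocks, add a group with one free impression that only these two can use. Then at least one campaign in every such pair needs paid supply. In this way $2m$ campaigns generate $m^2$ covering constraints, which suggests the factor $\ln(m^2)=2\ln m$.

A general instance has exponentially many constraints, and their shortfalls can have very different magnitudes. The next section shows that a shortfall can nevertheless be charged to pairs.

\section{Structural Properties}\label{sec:structure}

From now on we write $n=N_c$ and $\eta=1/\lceil 12+\ln n\rceil$.

\subsection{Budgets and Options}\label{ssec:options}
The largest volume that one bid value can buy from group $j$ with budget $c$ is
\begin{equation}\label{eq:u}
u_j(c)=\max\{\gamma D_j(b)\;:\;0\le\gamma\le1,\ b\ge0,\ \gamma C_j(b)\le c\}.
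\end{equation}
Call a vector $y=(y_j)_{j\in\setT}$ \emph{sufficient} if there are $z_{i,j}\ge0$ with $\sum_i z_{i,j}\le y_j$ for all $j$ and $\sum_j v_{i,j}z_{i,j}\ge I_i$ for all $i$. If $(u_j(c_j))_j$ is sufficient, let $b_j$ attain the maximum in~\eqref{eq:u} and put $\gamma_{i,j}=z_{i,j}/D_j(b_j)$, with $0/0=0$. This is a feasible single-bid strategy of cost at most $\sum_j c_j$. Conversely, if a feasible single-bid strategy spends $c_j$ in group $j$, then $(u_j(c_j))_j$ is sufficient.

If $(u_j(0))_j$ is sufficient we are done. Otherwise we find, by doubling or halving, a number $c_0$ such that $(u_j(c_0))_j$ is sufficient and $(u_j(c_0/2))_j$ is not. Then $c_0/2<\OPTs\le N_rc_0$. The search takes polynomial time, because $\OPTs$ is the positive value of a linear program of polynomial size.

Put $\zeta=\eta c_0/(2N_r)$ and $\bar k=2N_r^2/\eta$. An \emph{option} is a pair $o=(j,k)$ with $j\in\setT$ and $1\le k\le\bar k$, and its cost is $c_o=k$. There are $N_o=N_r\bar k$ options. For a set $Z$ of options let $c(Z)=\sum_{o\in Z}c_o$. Let $y_j(Z)=u_j(k\zeta)$, where $k$ is the largest index with $(j,k)\in Z$, or $k=0$ if there is none. We call $Z$ sufficient if $y(Z)$ is. A sufficient set gives a single-bid strategy of cost at most $\zeta c(Z)$. By rounding optimal budgets up to multiples of $\zeta$, we see that the least cost $B^*$ of a sufficient set satisfies
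\begin{equation}\label{eq:grid}
1\le B^*\le N_o \qquad\text{and}\qquad \zeta B^*\le(1+\eta)\OPTs .
\end{equation}

\subsection{Prices and Shortfalls}
We cut group $j$ into \emph{slices} $a=(j,k)$, $0\le k\le\bar k$, with sizes
$$\Delta_{j,0}=u_j(0),\qquad \Delta_{j,k}=u_j(k\zeta)-u_j((k-1)\zeta)\quad(k\ge1).$$
The slices are used by two kinds of \emph{agents}. Each campaign $i$ is an agent, with requirement $I_i$ and weight $v_{i,a}=v_{i,j}$ on every slice $a$ of group $j$. Each slice $(j,k)$ with $k\ge1$ also has a \emph{blocker}. This is an agent with requirement $\Delta_{j,k}$, weight $1$ on that slice, and weight $0$ on all others. A blocker occupies its slice until the slice is paid for. Accordingly, option $(j,k)$ \emph{releases} the blockers of the slices $(j,1),\dots,(j,k)$.

For non-negative vectors $p$ and $P$ indexed by the agents $w$, define
$$M_a(p)=\max_w v_{w,a}p_w,\qquad g(p)=\sum_w I_wp_w-\sum_a\Delta_aM_a(p),\qquad h(P)=\max_{0\le p\le P}g(p).$$
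Note that $h(P)\ge g(0)=0$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] We have $g(p\vee p')+g(p\wedge p')=g(p)+g(p')+\kappa(p,p')$, where
$$\kappa(p,p')=\sum_a\Delta_a\big[\min\{M_a(p),M_a(p')\}-M_a(p\wedge p')\big]$$
is a sum of non-negative terms.
\item[(b)] There is a least maximizer $S(P)$ in the definition of $h(P)$. Both $h$ and $S$ are non-decreasing. Moreover $h(\lambda P)=\lambda h(P)$ for $\lambda\ge0$, and
$$h(P)+h(P')\le h(P\vee P')+h(P\wedge P'),\qquad h(P)\le h(P')+\sum_wI_w(P_w-P'_w)^+ .$$
\item[(c)] Let $\xi\ge0$ be a random vector with finitely many values. For $0<\theta\le1$ let $Q^\theta_w=\max\{z:\Pr[\xi_w\ge z]\ge\theta\}$. Then $\E g(\xi)\le\int_0^1g(Q^\theta)\,d\theta$.
\end{enumerate}
\end{lemma}

Let $\pi\in(0,1]^{\setN}$ be a vector of penalties and $Z$ a set of options. Let $P(\pi,Z)$ be the vector that equals $\pi_i$ on campaign $i$, equals $0$ on the blockers released by $Z$, and equals $1$ on the other blockers. We write
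$$H(\pi,Z)=h(P(\pi,Z))\qquad\text{and}\qquad S(\pi,Z)=S(P(\pi,Z)).$$
Both are non-decreasing in $\pi$ and non-increasing in $Z$. The next lemma identifies $H$ as the least total penalty for the shortfalls $d_i$ of the campaigns.

\begin{lemma}\label{lem:H}
We have
\begin{align}
H(\pi,Z)&=\max_{0\le p\le\pi}\Big[\sum_iI_ip_i-\sum_jy_j(Z)\max_iv_{i,j}p_i\Big]\label{eq:dual}\\
&=\min\Big\{\pi\cdot d\;:\;d,z\ge0,\ \ d_i+\sum_jv_{i,j}z_{i,j}\ge I_i\ \forall i,\ \ \sum_iz_{i,j}\le y_j(Z)\ \forall j\Big\},\label{eq:primal}
\end{align}
and the campaign coordinates of $S(\pi,Z)$ attain the maximum in~\eqref{eq:dual}. In particular, $Z$ is sufficient if and only if $H(\pi,Z)=0$. If $x$ is the indicator vector of a sufficient set, then for all $\pi$ and $Z$,
\begin{equation}\label{eq:cover}
\sum_ox_o\big[H(\pi,Z)-H(\pi,Z\cup\{o\})\big]\ \ge\ H(\pi,Z).
\end{equation}
\end{lemma}

\subsection{Charging a Shortfall to Pairs}
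Our main structural result concerns a price vector that is assembled from several pieces. If the pieces are reduced at random, then the shortfall that remains can be bounded from below using only pairwise probabilities.

\begin{proposition}\label{prop:pairs}
Let $A_0,\dots,A_R$ be non-negative vectors, and let $A'_0,\dots,A'_R$ be random vectors with finitely many values and $0\le A'_l\le A_l$. Say that the entry $(l,w)$ is \emph{kept} if $A'_{l,w}=A_{l,w}$. Suppose that any two entries, distinct or not, are both kept with probability at least $\beta$. Then
$$\E\, g\Big(\bigvee_lA'_l\Big)\ \ge\ \beta\, h\Big(\bigvee_lA_l\Big)-\sum_l\big[h(A_l)-\E g(A'_l)\big].$$
\end{proposition}
The results of this section are proved in Appendix~\ref{app:structure}.

\section{Algorithm to Compute a Single-Bid Strategy}\label{sec:algorithm}

\subsection{Random Selection of Options}
Let $x\ge0$ be a vector indexed by the options. The \emph{load} of the blocker of slice $(j,k)$ is $\sum_{k'\ge k}x_{j,k'}$. For each group $j$, take the largest $k$ for which this load exceeds $1/4$, if there is one, and put the option $(j,k)$ in a set $Z_0$. Then $c(Z_0)\le4\,c\cdot x$, and every blocker that $Z_0$ does not release has load at most $1/4$.

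Give each option $o$ an independent Poisson clock of rate $x_o$. Let $Z_t$ consist of $Z_0$ and the options whose clocks have rung by time $t$. We run this process up to time $K$, where
$$K_0=\Big\lceil\ln\frac{150}{\eta^3}\Big\rceil,\qquad K=K_0+\Big\lceil\frac{\ln(8n/\eta)}{1/2-3\eta}\Big\rceil=2\ln n+O(\ln\ln(n+2)).$$
Note that $\E c(Z_K)\le(K+4)\,c\cdot x$.

We say that campaign $i$ is \emph{exposed} at $(\pi,Z)$ if $S_i(\pi,Z)\ge(1-\eta/2)\pi_i$. The next result states that if all campaigns that matter stay exposed with noticeable probability, then the process reveals a defect of $x$.

\begin{proposition}\label{prop:key}
Suppose that $\delta=H(\pi,Z_0)>0$. Let $\setU\subseteq\setN$ satisfy $\sum_{i\notin\setU}I_i\pi_i\le\eta\delta/2$, and suppose that each $i\in\setU$ is exposed at $(\pi,Z_K)$ with probability at least $\eta/(4n)$. Then, with probability greater than $e^{-K}$, there is a time $t\le K$ at which $x$ violates~\eqref{eq:cover} for $(\pi,Z_t)$.
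\end{proposition}
The proof is in Appendix~\ref{app:key}.

\subsection{Rounding Step}
Let $\rho>0$ be a lower bound on all positive coordinates of all vertices of the polyhedra in~\eqref{eq:primal}, over all $Z$. By Cramer's rule we can compute such a $\rho$ with $\ln(1/\rho)$ polynomial in the input size. Put
$$\omega=\min\Big\{\frac12,\ \frac{\eta\rho}{2\sum_{i\in\setN}I_i}\Big\},\qquad J=2+\Big\lceil\frac2\eta\ln\frac1\omega\Big\rceil,\qquad N_s=\Big\lceil\frac{8n^2}{\eta^2}\ln(16nJ^n)\Big\rceil .$$
The procedure $\mathit{ROUND}(x)$ has three steps.
\begin{enumerate}
\item Draw $N_s$ independent samples of $Z_K$. If one of them is sufficient and costs at most $(1+4\eta)(K+4)\,c\cdot x$, return it.
\item Start with $\pi=(1,\dots,1)$. While there is a campaign $i$ with $\pi_i>\omega$ that is exposed at $(\pi,Z)$ for fewer than $\eta N_s/(2n)$ of the samples $Z$, multiply $\pi_i$ by $1-\eta/2$.
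\item Simulate $\lceil3e^K\rceil$ new paths $(Z_t)_{t\le K}$. If $x$ violates~\eqref{eq:cover} for some $(\pi,Z_t)$ on these paths, return that inequality. Otherwise report failure.
\end{enumerate}
A returned inequality has a positive right-hand side. After dividing by it, the inequality reads $\alpha\cdot x\ge1$, with $\alpha\in[0,1]^{N_o}$.

\subsection{Algorithm}\label{ssec:algorithm}
For $B=1,2,\dots$, start from $x=0$ and repeat the following at most $1+4BN_o/\eta^2$ times.
\begin{enumerate}
\item Call $\mathit{ROUND}(x)$ until it does not report failure.
\item If it returns a set, convert the set into a strategy as in Section~\ref{ssec:options}, and stop.
\item If it returns an inequality with coefficients $\alpha$, replace $x$ by the Euclidean projection of $x+(\eta/N_o)\alpha$ onto $\{x'\ge0:c\cdot x'\le(1+\eta)B\}$.
\end{enumerate}

\section{Results}\label{sec:results}

\subsection{Cost Bound for the Algorithm}
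\begin{proposition}\label{prop:upper}
Under Assumption~\ref{ass:steps}, and for arbitrary weights $v_{i,j}$, the algorithm of Section~\ref{ssec:algorithm} runs in expected polynomial time. Its output is always a feasible single-bid strategy of cost at most
$$\big(2\ln N_c+O(\ln\ln(N_c+2))\big)\,\OPTs ,$$
where the implied constant is absolute.
\end{proposition}
The proof is in Appendix~\ref{app:upper}. Randomness is used only to find the bid values. The bids that the DSP submits are fixed.

\subsection{Optimality of the Factor}
\begin{proposition}\label{prop:lower}
Fix $\varepsilon>0$. Suppose that a randomized polynomial-time algorithm returns, with probability at least $2/3$, a feasible pure strategy of cost at most $(2-\varepsilon)\ln N_c\cdot\OPTs$ on every unweighted instance with sufficiently many campaigns and at most one jump per supply curve. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
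\end{proposition}
The proof is in Appendix~\ref{app:lower}. Together, the two propositions show that the approximation threshold for single-bid strategies is $2\ln N_c$. Since $\OPTp\le\OPTs$, Proposition~\ref{prop:lower} also rules out the factor $(2-\varepsilon)\ln N_c$ for problem~\eqref{eq:problem}. Thus the continuity assumption of~\cite{tmm} cannot be removed at a smaller loss.

\subsection{Fixed Number of Campaigns}
The hardness of approximating problem~\eqref{eq:problem} requires a growing number of campaigns.
\begin{proposition}\label{prop:ptas}
For fixed $N_c$ and $\varepsilon>0$, a feasible pure strategy of cost at most $(1+\varepsilon)\OPTp$ can be computed in polynomial time under Assumption~\ref{ass:steps}.
\end{proposition}
The proof is in Appendix~\ref{app:ptas}.

\section{Practical Considerations}\label{sec:practical}

\subsection{Other Payment Rules}
The auction enters the proof of Proposition~\ref{prop:upper} only through the non-decreasing functions $u_j$. The result therefore holds for any finite list of bids with given volumes and costs. This includes first price auctions and auctions with floor prices.

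Both bounds also hold for weighted set cover with hard capacities and splittable demands, with $N_c$ the number of elements. For the upper bound, let $u_j(c)$ be the capacity of set $j$ if $c$ is at least its cost, and $0$ otherwise. For the lower bound, replace each label group of Appendix~\ref{app:lower} and its private campaign by a set of capacity $Q$ and cost $\mu(a)$.

\subsection{Size of the Bound}
We have not tuned the running time or the lower-order term, and the latter is substantial for small $N_c$. In the unweighted case a DSP can also run the algorithm of~\cite{tmm} and keep the cheaper of the two strategies.

\section{Conclusions}\label{sec:conclusions}
For continuous supply curves, an optimal single-bid strategy can be computed exactly~\cite{tmm}. We showed that for step curves the best polynomial-time factor is $(2+o(1))\ln N_c$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, with or without campaign-specific weights.

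Two questions remain open. First, Proposition~\ref{prop:upper} compares with $\OPTs$. Against $\OPTp$ we prove the hardness bound and an approximation scheme for fixed $N_c$, but no matching upper bound for growing $N_c$. Second, we do not know whether a deterministic algorithm achieves the factor of Proposition~\ref{prop:upper}.

\appendix

\section{Proofs for Section~\ref{sec:structure}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:basic}}
(a) The linear terms cancel, and $M_a(p\vee p')=\max\{M_a(p),M_a(p')\}$. This gives the identity. The terms of $\kappa$ are non-negative because $M_a$ is non-decreasing.

(b) By (a), the compact set of maximizers is closed under $\wedge$. The maximizer with the smallest coordinate sum is therefore the least one. Write $S=S(P)$ and $S'=S(P')$. If $P\le P'$, then $S\vee S'\le P'$, so
$$g(S\wedge S')\ge g(S)+g(S')-g(S\vee S')\ge g(S).$$
Hence $S\wedge S'$ is a maximizer for $P$, and $S\le S'$. Monotonicity and homogeneity of $h$ are immediate. For general $P$ and $P'$, the first inequality follows by applying (a) to $S$ and $S'$. The second follows from $g(S\wedge P')\ge g(S)-\sum_wI_w(P_w-P'_w)^+$.

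(c) If $\theta$ is uniform on $(0,1]$, then $Q^\theta_w$ has the distribution of $\xi_w$. So the linear terms on the two sides agree. For $z>0$, each set $\{\theta:v_{w,a}Q_w^\theta\ge z\}$ is an initial segment of $(0,1]$. Hence
$$\Pr[M_a(Q^\theta)\ge z]=\max_w\Pr[v_{w,a}\xi_w\ge z]\le\Pr[M_a(\xi)\ge z].$$
Integrating over $z$ gives $\E M_a(Q^\theta)\le\E M_a(\xi)$. \qed

\subsection{Proof of Lemma~\ref{lem:H}}
Fix the campaign coordinates of $p$, and let $m_j=\max_iv_{i,j}p_i\le1$. An unreleased blocker $w$ and its slice $a$ in group $j$ together contribute $\Delta_a(p_w-\max\{p_w,m_j\})$ to $g(p)$. This is at most $0$, with equality for $p_w=1$. The other slices of group $j$ have total size $y_j(Z)$ and contribute $-y_j(Z)m_j$. This proves~\eqref{eq:dual} and the statement about $S$. Equation~\eqref{eq:primal} is linear programming duality.

Now drop $\pi$ from the notation. For $Z\subseteq Z'$ we have $P(Z')\wedge P(Z\cup\{o\})=P(Z'\cup\{o\})$ and $P(Z')\vee P(Z\cup\{o\})\le P(Z)$. Lemma~\ref{lem:basic}(b) gives
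$$H(Z')-H(Z'\cup\{o\})\le H(Z)-H(Z\cup\{o\}).$$
Add the options of a sufficient set to $Z$ one at a time. The left-hand sides sum to $H(Z)$, which proves~\eqref{eq:cover}. \qed

\subsection{Proof of Proposition~\ref{prop:pairs}}
Let $T_l=\bigvee_{m<l}A_m$ and $T'_l=\bigvee_{m<l}A'_m$, with $T_0=T'_0=0$. Write $T=T_{R+1}$ and $T'=T'_{R+1}$. For $0\le p\le A_l$ let $\varphi_l(p)=h(A_l)-g(p)\ge0$, and put
$$F_l=\varphi_l(T_l\wedge A_l)+\kappa(T_l,A_l),\qquad F'_l=\varphi_l(T'_l\wedge A'_l)+\kappa(T'_l,A'_l).$$
By Lemma~\ref{lem:basic}(a) we have $g(T_{l+1})-g(T_l)=F_l-\varphi_l(A_l)$, and likewise for the primed vectors. Summing over $l$,
\begin{equation}\label{eq:telescope}
g(T)=\sum_lF_l-\sum_l\varphi_l(A_l),\qquad g(T')=\sum_lF'_l-\sum_l\varphi_l(A'_l).
\end{equation}
It suffices to show that $\sum_lF_l\ge h(T)$ and that $\E F'_l\ge\beta F_l$ for each $l$.

For every $p\ge0$ we have
$$g(p\vee A_l)\ge g(p)+g(A_l)-g(p\wedge A_l)\ge g(p)-\varphi_l(A_l).$$
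Start from $p=S(T)$ and take the maximum with $A_0,\dots,A_R$ in turn. We arrive at $T$, so $g(T)\ge h(T)-\sum_l\varphi_l(A_l)$. By~\eqref{eq:telescope}, $\sum_lF_l\ge h(T)$.

For the second claim, the case $l=0$ is trivial since $F'_0=F_0\ge0$. Let $l\ge1$. For an agent $w$, choose $m<l$ with $A_{m,w}=T_{l,w}$. If $(m,w)$ and $(l,w)$ are kept, then $T'_l\wedge A'_l$ and $T_l\wedge A_l$ agree in coordinate $w$. Consequently the quantile vectors $Q^\theta$ of $T'_l\wedge A'_l$ equal $T_l\wedge A_l$ for $\theta\le\beta$, and they are at most $A_l$ for all $\theta$. Lemma~\ref{lem:basic}(c) gives
$$\E\varphi_l(T'_l\wedge A'_l)\ge\int_0^1\varphi_l(Q^\theta)\,d\theta\ge\beta\,\varphi_l(T_l\wedge A_l).$$

Next fix a slice $a$. Choose an entry $(m,w)$ with $m<l$ that attains $M_a(T_l)$, and an entry $(l,w')$ that attains $M_a(A_l)$. If both are kept, then $M_a(T'_l)=M_a(T_l)$ and $M_a(A'_l)=M_a(A_l)$, while $M_a(T'_l\wedge A'_l)\le M_a(T_l\wedge A_l)$. On this event the term of $a$ in $\kappa(T'_l,A'_l)$ is at least its term in $\kappa(T_l,A_l)$, and otherwise it is non-negative. Hence $\E\kappa(T'_l,A'_l)\ge\beta\,\kappa(T_l,A_l)$, and $\E F'_l\ge\beta F_l$. \qed

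\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

The vector $\pi$ is fixed, and we drop it from the notation. Let $Y$ be distributed as the set of options whose clocks ring in one unit of time, independently of everything else. Put
$$q=e^{-1/2+2\eta},\qquad\bar q=e^{-1/2+3\eta}.$$
We have $\eta\le1/12$ and $1-\eta\ge e^{-2\eta}$. Together with the definition of $K$, this gives
\begin{equation}\label{eq:constants}
\bar q\le e^{-1/4},\qquad \bar q-q\ge0.6\,\eta,\qquad q^2(1-\eta)\ge e^{-1}+0.7\,\eta,\qquad \bar q^{\,K-K_0}\le\frac{\eta}{8n}.
\end{equation}

Let $\tau$ be the first time at which $x$ violates~\eqref{eq:cover} for $Z_\tau$. Assume, for a contradiction, that $\Pr[\tau\le K]\le e^{-K}$. We show that one unit of time then reduces the expected shortfall to about $e^{-1}\delta$, while Proposition~\ref{prop:pairs} keeps it near $q^2\delta$.

\subsection{Decay of the Shortfall}
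Let $\psi(t)=\E[H(Z_t)\mathbf 1\{\tau>t\}]$. The process $Z_t$ is a finite Markov chain that adds option $o$ at rate $x_o$. Before time $\tau$ inequality~\eqref{eq:cover} holds, and stopping at $\tau$ can only decrease $\psi$. Hence $\psi'(t)\le-\psi(t)$. Since $H(Z_t)\le\delta$, we get $\E H(Z_t)\le(e^{-t}+e^{-K})\delta$ for $t\le K$. In particular,
\begin{equation}\label{eq:decay}
\E H(Z_t)\le2e^{-t}\delta\quad(t\le K),\qquad \E H(Z_0\cup Y)\le(e^{-1}+0.2\,\eta)\delta .
\end{equation}

\subsection{Protecting Sets with Small Total Shortfall}
Say that a set $Z$ \emph{protects} campaign $i$ if $i$ is exposed at $Z\cup Y$ with probability at least $\bar q$.

\begin{lemma}\label{lem:protect}
There are sets $Z^1,\dots,Z^R\supseteq Z_0$ such that each $i\in\setU$ is protected by one of them, and $\sum_lH(Z^l)<\eta^2\delta/4$.
\end{lemma}

\begin{proof}
Fix $i\in\setU$. For integer $t$, let $s_t$ be the probability that $i$ is exposed at $Z_t$, and let $r_t$ be the probability that $Z_t$ protects $i$. A campaign that is not exposed at some set is not exposed at any larger set. Hence $s_{t+1}\le\bar q s_t+r_t$. By the hypothesis on $\setU$ and~\eqref{eq:constants},
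$$2\bar q^{\,K-K_0}\le s_K\le\bar q^{\,K-K_0}+\sum_{t=K_0}^{K-1}\bar q^{\,K-1-t}r_t .$$
Divide by $\bar q^{\,K-K_0}$ and use $\bar q\ge e^{-1/2}$ to obtain
$$\sum_{t=K_0}^{K-1}e^{(t+1-K_0)/2}\,r_t\ge1 .$$

For each $t=K_0,\dots,K-1$, draw $R_t=\lceil\eta^{-1}e^{(t+1-K_0)/2}\rceil$ samples of $Z_t$, all independently. The probability that none of them protects $i$ is at most
$$\exp\Big(-\sum_tR_tr_t\Big)\le e^{-1/\eta}\le\frac1{4n}.$$
So all campaigns in $\setU$ are protected with probability at least $3/4$. By~\eqref{eq:decay}, the expected sum of $H$ over the samples is at most
$$\frac{4\delta}{\eta}\sum_{t\ge K_0}e^{(t+1-K_0)/2}e^{-t}\le\frac{17\delta}{\eta}e^{-K_0}<\frac{\eta^2\delta}{8}.$$
By Markov's inequality, the sum is below $\eta^2\delta/4$ with probability at least $1/2$. Some outcome therefore has both properties.
\end{proof}

\subsection{Construction of the Pieces}
Fix the sets of Lemma~\ref{lem:protect}. From here on only $Y$ is random. For $l=1,\dots,R$ let
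$$\epsilon_l=H(Z^l),\qquad\xi_l=S(Z^l\cup Y),$$
and let $Q_l^\theta$ be the quantile vectors of $\xi_l$. Both $\xi_l$ and $Q^\theta_l$ are at most $P(Z^l)$, and $g(\xi_l)\ge0$. So the function $\theta\mapsto\epsilon_l-g(Q^\theta_l)$ is non-negative, and by Lemma~\ref{lem:basic}(c) its integral is at most $\epsilon_l$. We can therefore choose $\theta\in[q,\bar q]$ such that $A_l=Q_l^\theta$ satisfies
$$\epsilon_l-g(A_l)\le\frac{\epsilon_l}{\bar q-q}.$$
Put $A'_l=A_l\wedge\xi_l$. Since $A_l\vee\xi_l\le P(Z^l)$, Lemma~\ref{lem:basic}(a) gives
$$g(A'_l)\ge g(A_l)+g(\xi_l)-\epsilon_l\ge-\frac{\epsilon_l}{\bar q-q}.$$
Also $h(A_l)\le\epsilon_l$. Using~\eqref{eq:constants}, we conclude that
\begin{equation}\label{eq:error}
h(A_l)-\E g(A'_l)\le\frac{2\epsilon_l}{\eta}.
\end{equation}

Let $A_0$ and $A'_0$ be the vectors $P(Z_0)$ and $P(Z_0\cup Y)$ with their campaign coordinates set to zero. The function $g$ vanishes on all vectors supported on blockers, so $h(A_0)=g(A'_0)=0$.

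We now check the hypothesis of Proposition~\ref{prop:pairs}. For $l\ge1$, the entry $(l,w)$ is kept exactly when $\xi_{l,w}\ge A_{l,w}$, and this has probability at least $q$ by the choice of $A_l$. An entry $(0,w)$ is kept with probability at least $e^{-1/4}\ge q$, because blockers not released by $Z_0$ have load at most $1/4$. All these events are decreasing in $Y$, and the options belong to $Y$ independently. Harris's inequality~\cite{harris} states that two decreasing events in a product of two-point spaces are non-negatively correlated. The hypothesis thus holds with $\beta=q^2$.

\subsection{Completing the Proof}
Let $T=\bigvee_lA_l$. If $Z^l$ protects $i$, then $A_{l,i}\ge(1-\eta/2)\pi_i$, since we chose $\theta\le\bar q$. Together with the definition of $A_0$, this shows that $T\ge(1-\eta/2)P(Z_0)$ in every coordinate, except possibly for campaigns outside $\setU$. By Lemma~\ref{lem:basic}(b),
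$$h(T)\ge(1-\eta/2)\delta-\sum_{i\notin\setU}I_i\pi_i\ge(1-\eta)\delta .$$
Every $A'_l$ is at most $P(Z_0\cup Y)$. Proposition~\ref{prop:pairs}, together with~\eqref{eq:constants}, \eqref{eq:error} and Lemma~\ref{lem:protect}, gives
$$\E H(Z_0\cup Y)\ \ge\ \E\, g\Big(\bigvee_lA'_l\Big)\ \ge\ q^2(1-\eta)\delta-\frac2\eta\sum_{l\ge1}\epsilon_l\ >\ (e^{-1}+0.2\,\eta)\delta .$$
This contradicts~\eqref{eq:decay}. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{lemma}\label{lem:round}
For every $x\ge0$, $\mathit{ROUND}(x)$ reports failure with probability at most $1/2$.
\end{lemma}

\begin{proof}
Suppose first that $Z_K$ is sufficient with probability at least $1-\eta$. By Markov's inequality, its cost exceeds the limit in Step 1 with probability at most $1/(1+4\eta)\le1-2\eta$. So each sample is acceptable with probability at least $\eta$. As $N_s\ge1/\eta$, Step 1 succeeds with probability at least $1-1/e$.

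Now suppose that $Z_K$ is insufficient with probability more than $\eta$. In Step 2 each $\pi_i$ ranges over at most $J$ fixed values. Consider the event that $Z_K$ is insufficient, and the events that $i$ is exposed at $(\pi,Z_K)$, for all $i$ and all these $\pi$. There are at most $2nJ^n$ such events. By Hoeffding's inequality and the choice of $N_s$, with probability at least $3/4$ all their sample frequencies are within $\eta/(4n)$ of their probabilities. Assume that this happens and that Step 1 does not return a set. Then at least $3\eta N_s/4$ samples are insufficient.

Let $\pi$ be the vector at the end of Step 2, and let $\setU=\{i:\pi_i>\omega\}$. By the stopping rule, each $i\in\setU$ is exposed at $(\pi,Z_K)$ with probability at least $\eta/(4n)$. To apply Proposition~\ref{prop:key} we need a lower bound on $\delta=H(\pi,Z_0)$.

Say that a sample $Z$ \emph{touches} campaign $i$ if $S_i(\pi,Z)=\pi_i$. Every insufficient sample touches some campaign. Otherwise the maximizer in~\eqref{eq:dual}, which has positive value, could be scaled up.

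Suppose that $\pi_i$ was lowered in Step 2, and let $\pi'\ge\pi$ be the vector just before this happened for the last time. If $Z$ touches $i$, then
$$S_i(\pi',Z)\ge S_i(\pi,Z)=\pi_i=(1-\eta/2)\pi'_i,$$
so $i$ was exposed at $(\pi',Z)$. Hence fewer than $\eta N_s/(2n)$ samples touch $i$. In total, fewer than $\eta N_s/2$ samples touch a campaign whose penalty was lowered. It follows that there are a sample $Z$ and a campaign $i$ with $S_i(\pi,Z)=\pi_i=1$.

Since $S$ is the least maximizer, any decrease of $\pi_i$ strictly decreases $H(\pi,Z)$. For a small enough decrease, an optimal vertex of~\eqref{eq:primal} for the new penalties is also optimal for $\pi$, as there are finitely many vertices. This vertex must have $d_i>0$, and so $d_i\ge\rho$. Therefore $\delta\ge H(\pi,Z)\ge\rho$, and
$$\sum_{i\notin\setU}I_i\pi_i\le\omega\sum_{i\in\setN}I_i\le\eta\delta/2 .$$
By Proposition~\ref{prop:key}, Step 3 finds a violated inequality with probability at least $1-e^{-3}$. Finally, $\frac34(1-e^{-3})>\frac12$.
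\end{proof}

We next show that the algorithm stops no later than at $B=B^*$. Let $x^*$ be $1+\eta$ times the indicator vector of a sufficient set of cost $B^*$. For $B=B^*$, the point $x^*$ lies in the convex set onto which we project, and $\|x^*\|^2\le4B$. If $\mathit{ROUND}(x)$ returns $\alpha$, then $\alpha\cdot x<1$, while $\alpha\cdot x^*\ge1+\eta$ by Lemma~\ref{lem:H}. Since $\|\alpha\|^2\le N_o$,
$$\Big\|x+\frac{\eta}{N_o}\alpha-x^*\Big\|^2\le\|x-x^*\|^2-\frac{\eta^2}{N_o}.$$
The projection does not increase the distance to $x^*$. So at most $4BN_o/\eta^2$ inequalities can be returned before a set is returned.

By~\eqref{eq:grid}, the resulting strategy costs at most
$$\zeta(1+4\eta)(K+4)(1+\eta)B^*\le(1+4\eta)(1+\eta)^2(K+4)\,\OPTs .$$
As $\eta K=O(1)$, the factor is $K+O(1)=2\ln n+O(\ln\ln(n+2))$.

It remains to bound the running time. The numbers $N_o$, $B^*$, $J$, $N_s$ and $e^K$ are polynomial in the input size. Step 2 makes at most $nJ$ updates, and a path $(Z_t)$ visits at most $N_o+1$ sets. The values $H$ and $S$ are computed by linear programming. The clocks have rational, polynomially bounded rates, so they can be simulated in expected polynomial time. Each vector $\alpha$ has polynomial encoding length, with a bound that does not depend on $x$. The projection of a point $x'$ has coordinates $(x'_o-\lambda c_o)^+$, where $\lambda$ is zero or solves one linear equation. Hence each update multiplies the common denominator of $x$ by an integer of polynomial length. With Lemma~\ref{lem:round}, the expected running time is polynomial. \qed

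\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The notation introduced in this appendix is local to it.

\subsection{Label Cover}
A label cover instance is a bipartite multigraph with a probability distribution $\mu$ on its edges, and a partial map $\phi_e$ from $[L]=\{1,\dots,L\}$ to $[L]$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\phi_e$ maps the label of its left end to the label of its right end. The value of the instance is the largest probability of the satisfied edges. We use the following result of Dinur and Steurer~\cite[Corollary~1.4]{ds}: \emph{for every constant $c>0$, given an instance of size $s$ with $L\le s$, it is NP-hard to decide whether its value is $1$ or at most $(\log s)^{-c}$.}

We take $c=3$, assume that $s$ is large, and discard edges of probability zero and isolated vertices. Let $\mu(a)$ be the probability that a random edge has left end $a$. Fix a constant integer $d\ge4$ with $2(d-1)(d-3)/(d+1)^2>2-\varepsilon$, and put
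$$m=s^{d(d+2)},\qquad t=\lfloor(d-2)\ln m\rfloor .$$

Choose $\chi:[m]\times[L]\to[d]$ uniformly at random. With probability $1-o(1)$ it has the following property.
\begin{enumerate}
\item[($*$)] For every $T\subseteq[L]$ with $|T|\le t$ and every $f:T\to[d]$, there is a $z\in[m]$ with $\chi(z,\ell)\ne f(\ell)$ for all $\ell\in T$.
\end{enumerate}
Indeed, a given $z$ works with probability at least $(1-1/d)^t\ge e^{-t/(d-1)}\ge m^{-(d-2)/(d-1)}$. So ($*$) fails with probability at most $(Ld+1)^t\exp(-m^{1/(d-1)})=o(1)$.

\subsection{The Bidding Instance}
A \emph{star} is a tuple $(e_1,\dots,e_d)$ of edges, not necessarily distinct, with a common right end. We denote their left ends by $a_1,\dots,a_d$.

{\it Blocks:} For every star and every $k\in\{0,\dots,L\}$ we create two \emph{twin} blocks. The first \emph{owns} the labels $1,\dots,k$, and the second owns the labels $k+1,\dots,L$. Each block consists of $m$ campaigns, indexed by $z\in[m]$, each with requirement $m$. Let $Q$ be the total requirement of all block campaigns.

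{\it Free Groups:} For every two campaigns from opposite twin blocks, we create a group with $D\equiv1$ that only these two can use. Each block campaign has exactly $m$ free groups.

{\it Label Groups:} For every $r\in[d]$, left vertex $a$ and label $\sigma$, we create a group $(r,a,\sigma)$ with
$$D(b)=dQ\ \text{ for } b<\mu(a)/Q,\qquad D(b)=(d+1)Q\ \text{ for } b\ge\mu(a)/Q .$$
Its cost $C(b)$ is $0$ at the low bids and $\mu(a)$ at the high bids. We also create a \emph{private} campaign with requirement $dQ$ that can use only this group. Campaign $z$ in a block of the star $(e_1,\dots,e_d)$ can use the group $(r,a,\sigma)$ exactly when $a=a_r$, the label $\ell=\phi_{e_r}(\sigma)$ is defined and owned by the block, and $\chi(z,\ell)=r$.

The instance has polynomial size. Moreover $N_c\le2s^d(s+1)m+ds^2\le s^{d+2}m$, so that
\begin{equation}\label{eq:size}
\ln N_c\le(1+1/d)\ln m .
\end{equation}

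\begin{lemma}\label{lem:yes}
If the label cover instance has value $1$, then the bidding instance is feasible and $\OPTs\le d$.
\end{lemma}

\begin{proof}
Take a labeling that satisfies all edges, with left labels $\sigma(a)$. Bid high in the groups $(r,a,\sigma(a))$, and bid $0$ in all other groups. The cost is at most $\sum_{r,a}\mu(a)=d$. Every private campaign is served, and each group with a high bid has $Q$ impressions left. This is enough for all block campaigns that can use it.

Consider two twin blocks, and let $\ell$ be the label of the right end of their star. One of the blocks owns $\ell$. Its campaign $z$ can use the group $(r,a_r,\sigma(a_r))$ with $r=\chi(z,\ell)$, and we serve it from that group. The campaigns of the other block take all the free groups between the two blocks.
\end{proof}

\begin{lemma}\label{lem:no}
If \textup{($*$)} holds and the label cover instance has value at most $(\log s)^{-3}$, then every feasible pure strategy costs more than $2t(d-1)/(d+1)$.
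\end{lemma}

\begin{proof}
Fix a feasible pure strategy. Call a label group \emph{open} if some block campaign receives a positive number of impressions from it. The private campaign of an open group has a fraction less than $1$ of the requests. It must therefore bid high, on a fraction at least $d/(d+1)$. So the strategy costs at least $Wd/(d+1)$, where $W$ is the sum of $\mu(a)$ over the open groups $(r,a,\sigma)$. We assume that $W\le2t(1-1/d)$ and derive a contradiction.

Let $\Lambda(r,a)$ be the set of labels $\sigma$ for which $(r,a,\sigma)$ is open. Call a star \emph{small} if $\sum_r|\Lambda(r,a_r)|\le2t$. Say that it has a \emph{collision} at $r\ne r'$ if there are $\sigma\in\Lambda(r,a_r)$ and $\sigma'\in\Lambda(r',a_{r'})$ such that $\phi_{e_r}(\sigma)$ and $\phi_{e_{r'}}(\sigma')$ are defined and equal.

We claim that every small star has a collision. Suppose that a small star has none. Let $T$ be the set of labels $\phi_{e_r}(\sigma)$ with $r\in[d]$ and $\sigma\in\Lambda(r,a_r)$. Each $\ell\in T$ arises from exactly one index $r=f(\ell)$. Since $|T|\le2t$, there is a $k$ for which each of the two twin blocks owns at most $t$ labels of $T$. By ($*$), each of these blocks contains a campaign that cannot use any open group. Each of the two campaigns then needs the whole supply of all its $m$ free groups. This is impossible, because they share one of these groups. The claim follows.

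Draw a random star by choosing a right vertex according to its marginal under $\mu$, and then $d$ edges independently from $\mu$ conditioned on that vertex. Each $e_r$ has distribution $\mu$, so $\E\sum_r|\Lambda(r,a_r)|=W$. By Markov's inequality, the star is small with probability at least $1/d$. Hence there is a fixed pair $r\ne r'$ such that, with probability at least $1/d^3$, the star is small and has a collision at $r,r'$.

Label each left vertex $a$ by a uniform element of $\Lambda(r,a)$. For each right vertex, draw an edge $e'$ from $\mu$ conditioned on that vertex, and let $a'$ be its left end. Label the vertex by $\phi_{e'}(\sigma')$, where $\sigma'$ is uniform in $\Lambda(r',a')$. All choices are independent, and undefined labels are set arbitrarily. A random edge $e$ and the edge $e'$ drawn at its right end are distributed as $(e_r,e_{r'})$. So the expected value of this labeling is at least $1/(4t^2d^3)$. Since $t=O(\log s)$, this exceeds $(\log s)^{-3}$ for large $s$, a contradiction.
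\end{proof}

We have $t\ge(d-3)\ln m$. By~\eqref{eq:size}, the ratio of the bounds in Lemmas~\ref{lem:no} and~\ref{lem:yes} is
$$\frac{2t(d-1)}{d(d+1)}\ \ge\ \frac{2(d-1)(d-3)}{(d+1)^2}\ln N_c\ >\ (2-\varepsilon)\ln N_c .$$
Given a label cover instance, we build the bidding instance and reject if it is infeasible. Otherwise we run the assumed algorithm, and accept if it returns a feasible pure strategy of cost at most $2t(d-1)/(d+1)$. Instances of value $1$ are accepted with probability at least $2/3$. Instances of value at most $(\log s)^{-3}$ are accepted with probability $o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\section{Proof of Proposition~\ref{prop:ptas}}\label{app:ptas}

For any set of allowed triples $(i,j,b)$, consider the linear program obtained from~\eqref{eq:problem} by using one variable $\gamma_{i,j,b}\ge0$ for each allowed triple. Given a solution, call a group \emph{whole} if it has exactly one positive variable and this variable equals $1$. Call it \emph{split} if it has a positive variable and is not whole.

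At a vertex, the number of positive variables is at most $n$ plus the number of tight group constraints. For each group, take its number of positive variables, and subtract $1$ if its constraint is tight. These numbers are non-negative and sum to at most $n$. For a split group the number is at least $1$, and at least half the number of its positive variables. So a vertex has at most $n$ split groups, with at most $2n$ positive variables among them.

Let $r=\lceil n/\varepsilon\rceil$. We enumerate all sets $G$ of at most $2n+r$ triples with at most one bid for each pair $(i,j)$, and all thresholds $\lambda$ among the values $C_j(b)$. In the groups that occur in $G$, we allow only the triples of $G$. In the other groups, we allow all triples with $C_j(b)\le\lambda$. If the program is feasible, we compute an optimal vertex. In each split group that does not occur in $G$, we then raise all bids to the highest allowed one. This gives a feasible pure strategy and adds at most $n\lambda$ to the cost. We return the cheapest strategy found.

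For the analysis, take an optimal pure strategy whose fractions form a vertex of the program for its own bids. Let $G$ consist of its positive triples in the split groups and in the $r$ most expensive whole groups, or in all whole groups if there are fewer than $r$. Let $\lambda$ be the largest cost of a remaining whole group, or $0$ if there is none. Then $\lambda\le\OPTp/r$, and the program for $(G,\lambda)$ has value at most $\OPTp$. The resulting strategy costs at most $\OPTp+n\lambda\le(1+\varepsilon)\OPTp$. \qed

\end{document}
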